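# On the Languages of Global Necessary Reasons for Numerical Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimal global necessary reason explains a class of a classifier by the strongest condition, in a given language, that all its instances satisfy. Calautti, Malizia and Molinaro analyzed this notion for one language over Boolean features. We determine which languages keep such explanations short when features are real numbers. We consider arbitrary families of closed sets that are closed under conjunction and under forgetting features, with no convexity or definability assumption. Suppose such a language contains the ordered versions of the Boolean literals and treats no feature value as special. We prove that, if explanation length is bounded in terms of the number of features, then up to a monotone change of scale the explanations are exactly the *octagons*, the conjunctions of inequalities $\pm v_i\pm v_j\le c$. We also classify languages that lack negation, and we locate the two frontiers beyond octagons. Explanations of length polynomial in the size of a ReLU network reach exactly the *logahedra*. Polynomial conjunctions of linear inequalities for decision diagrams reach exactly the inequalities in two variables.

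## 1 Introduction

Formal explainability seeks statements about a classifier that are guaranteed to hold and short enough to read. A *global necessary reason* for a class is a condition met by every instance of that class [INM19]. Calautti, Malizia and Molinaro [CMM25] proposed reporting the *minimal* such condition, which approximates the class as tightly as the language allows.

Their features are Boolean, and their conditions are conjunctions of literals $v_i=c$, $v_i=v_j$ and $v_i=1-v_j$. They showed that recognizing minimal reasons is in L for perceptrons, NL-complete for binary decision diagrams, and $\mathrm{D^P}$-complete for multilayer perceptrons (MLPs). They chose this language as a compromise between expressive power and cost, and left richer languages open.

This paper asks where that compromise *can* be struck for numerical features, on which perceptrons and MLPs normally operate. There are uncountably many candidate languages, since conditions might be linear, curved or disjunctive. We treat them all at once.

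Our main result is that the language of [CMM25] has essentially one numerical counterpart. Take a language that contains their literals together with $v_i\le v_j$, and whose symmetries can move any feature value to any other. If explanations over just two features have bounded length, then in a suitable scale the explanations over any number of features are exactly the octagons (Theorem 4.7). The additive scale, convexity, linearity and the unit coefficients are all conclusions. Without the literal $v_i=1-v_j$, and under a stronger symmetry assumption, the only further possibilities are packing and covering constraints (Theorem 4.6).

We then let explanations grow with the size of the classifier. For MLPs, every extension of octagons with polynomial-length explanations is confined to inequalities $\pm v_i\pm q^l v_j\le c$ with one fixed base $q$ (Theorem 4.10). These languages do have polynomial-length explanations, and recognizing them is $\mathrm{D^P}$-complete, as in the Boolean case (Theorem 4.11). For decision diagrams, polynomial conjunctions of linear inequalities can use all inequalities in two variables, and nothing more (Theorem 4.8).

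All three languages are known in program analysis, where they were proposed as useful designs [Min06, HK09, SKH02]. Our results show that each of them is forced by a natural bound on length.

## 2 Preliminaries

**Classification.** An $n$-feature classifier is a function $\mathcal M$ from a compact box in $\mathbb R^n$ to $\{0,1\}$. Its *classes* are the sets $\mathcal M^{-1}(0)$ and $\mathcal M^{-1}(1)$. In the following three families, the box is $[0,1]^n$ and parameters are rationals written in binary.

- A *decision diagram* (DD) is a rooted acyclic graph whose sinks are labeled 0 or 1. Each internal node tests a feature, and its outgoing edges carry nonempty intervals that partition $[0,1]$. No path tests a feature twice.
- A *perceptron* outputs 1 iff $w\cdot x+b\ge0$.
- An *MLP* applies layers of affine maps, each followed by $\max(0,\cdot)$, and ends with a perceptron. A circuit of affine, max and min gates converts into such layers with polynomial overhead.

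**Computational complexity.** $\mathrm{D^P}$ consists of the intersections of an NP problem with a co-NP problem. It has the complete problem SAT-UNSAT: given Boolean formulas $\gamma$ and $\delta$, decide whether $\gamma$ is satisfiable and $\delta$ is not.

**Ordered groups.** We use Hölder's theorem [Höl01]. Let a group carry a total order that is invariant under multiplication on both sides. If for all $g>1$ and all $h$ some power of $g$ exceeds $h$, then the group has an order-preserving embedding into $(\mathbb R,+)$.

## 3 Global Necessary Reasons

We identify a condition with its set of models.

**Definition 3.1 (Language).** A *language* is a set $\mathcal L$ of closed subsets of $\mathbb R,\mathbb R^2,\dots$, called *conditions*, such that:

1. $v_1\le v_2$ and $v_1=c$, for every real $c$, are conditions;
2. every closed set definable from conditions by conjunction and existential quantification is a condition. Variables may be repeated or unused.

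Existential quantification ensures that what an explanation implies about some of the features can itself be stated in the language. The Boolean language of [CMM25] has this property.

**Definition 3.2 (Minimal reason).** A *global necessary reason* for a class $S$ is a condition containing $S$. It is *minimal* if no proper subset of it is one.

By closure under conjunction, a minimal reason is contained in every necessary reason. Hence it is unique and compact, although it need not exist. Only compact conditions matter, so we write $\mathcal L\sqsubseteq\mathcal L'$ if every compact condition of $\mathcal L$ belongs to $\mathcal L'$.

Each language below consists of the finite conjunctions of bounds $\pm v_i\le c$ and of the literals shown. The constant $c$ is any real, and indices may coincide.

| Language | Further literals |
|---|---|
| $\mathsf{Diff}$ | $v_i-v_j\le c$ |
| $\mathsf{Oct}$ | $\pm v_i\pm v_j\le c$ |
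| $\mathsf{Log}(q)$, for rational $q\ge1$ | $\pm v_i\pm q^l v_j\le c$ with $l\in\mathbb Z$ |
| $\mathsf{TVPI}$ | $av_i+bv_j\le c$ with $a,b\in\mathbb R$ |
| $\mathsf{Pack}(W,k)$, for finite $W\subset\mathbb R_{>0}$ | $v_i-v_j\le c$, and $w_1v_{i_1}+\dots+w_rv_{i_r}\le c$ with $r\le k$ and all $w_j\in W$ |
| $\mathsf{Cov}(W,k)$ | the same, with $\ge$ in the sums |

Fourier–Motzkin elimination shows that these are languages. In $\mathsf{Pack}(W,k)$, for example, every lower bound on a variable has the form $c$ or $v_j+c$, and substituting it preserves the form of a literal. Note that $\mathsf{Oct}=\mathsf{Log}(1)$.

We next need a notion of bounded length that does not depend on syntax.

**Definition 3.3 (Bounded language).** A finite set $X\subset\mathbb R^n$ is *independent* if, for each $x\in X$, some condition contains $X\setminus\{x\}$ but not $x$. Let $\mathrm{vc}_{\mathcal L}(n)$ be the supremum of the sizes of such sets. We call $\mathcal L$ *bounded* if $\mathrm{vc}_{\mathcal L}(2)<\infty$.

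By closure under conjunction, $\mathrm{vc}_{\mathcal L}(n)$ is the VC dimension of the $n$-feature conditions. If all compact $n$-feature conditions are intersections of halfspaces with normals in a nonempty set $A$, then
$$\mathrm{vc}_{\mathcal L}(n)\le|A|. \tag{3.1}$$
Indeed, each point of an independent set is then the unique maximizer in that set of some $a\in A$.

Even a very generous notion of bounded length implies boundedness.

**Proposition 3.4.** *Suppose every finite class over two features has a minimal reason defined by a first-order formula over $(\mathbb R,+,\times,\exp,<)$ with at most $s$ symbols, where $s$ is fixed and a real constant counts as one symbol. Then $\mathcal L$ is bounded.*

*Proof.* If $X$ is independent and $Y\subseteq X$, the minimal reason for $Y$ meets $X$ exactly in $Y$. So $X$ is shattered by the sets obtained from finitely many fixed formulas by varying their constants. The structure is o-minimal [Wil96], so each formula gives a family of finite VC dimension [Las92]. A finite union of such families also has finite VC dimension. ∎

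A *rescaling* is an increasing bijection $\sigma$ of $\mathbb R$. Applying it to all coordinates of all conditions gives a language $\sigma(\mathcal L)$ with the same VC dimensions. We use two ways of saying that no value is special.

- A rescaling $\sigma$ is a *symmetry* if $\sigma(\mathcal L)=\mathcal L$. We call $\mathcal L$ *homogeneous* if any real can be mapped to any other by a symmetry.
- A rescaling $h$ is a *comparison* if $v_2=h(v_1)$ is a condition. We call $\mathcal L$ *transitive* if any real can be mapped to any other by a comparison.

Every language containing $\mathsf{Diff}$ has both properties, and its conditions are closed under translation.

For a family $\mathsf C$ of classifiers and a language $\mathcal L$ of linear inequalities, we also study the following problem.

> **Problem:** IsMinNecessary$[\mathsf C,\mathcal L]$
> **Input:** A classifier in $\mathsf C$, the label of a class $S$, and a conjunction $\phi$ of rational literals of $\mathcal L$.
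> **Question:** Is $\phi$ the minimal reason for $S$ in $\mathcal L$?

## 4 Complexity Analysis

Table 4.1 displays the three frontiers. Proofs omitted from this section are in Appendix A.

| | Arbitrary classifiers | MLPs | DDs |
|---|---|---|---|
| $\mathsf{Oct}$ | $O(n^2)$ | $O(n^2)$ | $O(n^2)$ |
| $\mathsf{Log}(q)$, $q>1$ | unbounded | polynomial | polynomial |
| $\mathsf{TVPI}$ | unbounded | exponential | polynomial |
| all polyhedra | unbounded | exponential | exponential |

*Table 4.1: Worst-case number of inequalities in a minimal reason. The entries "polynomial" (upper bounds) and "exponential" (lower bounds $2^{s^{\Omega(1)}}$) refer to the size $s$ of the classifier.*

We begin with two tools used in all three cases. For a nonempty compact condition $R\subset\mathbb R^n$ and $s\in\{\pm1\}^n$, the *shadow*
$$R^s=\{x:\exists y\in R\ \ s_ix_i\le s_iy_i\text{ for all }i\}$$
is a condition. Let $\hat R\subset\mathbb R^{2n}$ be the shadow of $\{(y,y):y\in R\}$ with $n$ positive signs followed by $n$ negative signs. Then
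$$x\in R\iff(x,x)\in\hat R. \tag{4.1}$$

Call $\mathcal L$ *$r$-rich* if, for every $m\ge1$, there is a curve $P:[0,1]\to[0,1]^r$ such that:

- the coordinates of $P$ are polynomials of degree at most two, with rational coefficients of $O(m)$ bits;
- one coordinate has degree exactly one;
- the points $P(j/2^m)$, for $0\le j\le2^m$, form an independent set.

A 2-rich language is not bounded. Any failure of convexity causes richness.

**Lemma 4.2.** *If $\mathsf{Diff}\subseteq\mathcal L$ and some shadow in $\mathbb R^r$ is not convex, then $\mathcal L$ is $r$-rich.*

The second tool records which inequalities a language can state locally. A vector $a\in\mathbb R^n$ is a *template of radius $\varepsilon>0$* if $\{x\in[-\varepsilon,\varepsilon]^n:a\cdot x\le0\}$ is a condition.

**Lemma 4.3.** *Let $\mathsf{Diff}\subseteq\mathcal L$.*

1. *Templates are closed under positive scaling, permuting entries, deleting an entry, and replacing two entries by their sum. They are closed under* resolution*: if $(a,1)$ and $(b,-1)$ are templates, so is $(a,b)$. If $\mathsf{Oct}\subseteq\mathcal L$, they are also closed under changing the sign of an entry.*
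2. *Every nonempty polytope in $\mathcal L$ is a finite intersection of halfspaces whose normals are templates. For a rational polytope, these can be chosen rational.*
3. *Let $a$ be a template of radius $\varepsilon$ without zero entries, and let $z=\varepsilon\,\mathrm{sign}(a)$. Some condition excludes $z$ and contains every point of the box spanned by $0$ and $z$ that has a zero coordinate.*

### 4.1 The Case of Arbitrary Classifiers

The first step produces the additive scale. If a nontrivial comparison had a fixed point, its iterates would squeeze an interval and create large independent sets. So the graphs of distinct comparisons never meet, and Hölder's theorem applies.

**Lemma 4.4.** *Let $\mathcal L$ be bounded.*

1. *If $\mathcal L$ is transitive, then $\mathsf{Diff}\subseteq\sigma(\mathcal L)$ for some rescaling $\sigma$.*
2. *If $\mathcal L$ is homogeneous and contains $v_1=1-v_2$, then $\mathsf{Oct}\subseteq\sigma(\mathcal L)$ for some rescaling $\sigma$.*

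The second step produces linearity. Boundedness concerns only two features, so the difficulty is to pass from planar sections to all dimensions.

**Lemma 4.5.** *Let $\mathcal L\supseteq\mathsf{Diff}$ be bounded. Then every shadow is a convex polyhedron, and the edges of all planar shadows together have finitely many slopes. By (4.1), every compact condition is a polytope.*

We can now classify the bounded languages.

**Theorem 4.6.** *For a transitive language $\mathcal L$, the following are equivalent:*

*(a) $\mathcal L$ is bounded;*

*(b) $\mathrm{vc}_{\mathcal L}(n)=\Theta(n^k)$ for some integer $k\ge2$;*

*(c) for some rescaling $\sigma$, we have $\mathsf{Diff}\subseteq\sigma(\mathcal L)\sqsubseteq\mathcal L'$, where $\mathcal L'$ is $\mathsf{Oct}$, some $\mathsf{Pack}(W,k)$, or some $\mathsf{Cov}(W,k)$.*

*Proof.* Statement (b) implies (a) because $\mathrm{vc}_{\mathcal L}$ is nondecreasing, and (c) implies (a) by (3.1). Assume (a). By Lemma 4.4, we may assume $\mathsf{Diff}\subseteq\mathcal L$. By Lemmas 4.5 and 4.3(2), compact conditions are cut out by templates. We examine the templates with at least two entries, all nonzero.

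A template $(a_1,a_2)$ gives a planar shadow with an edge normal to it. By Lemma 4.5 and deletion, the ratios $|a_i/a_j|$ within all templates therefore lie in one finite set $W$.

Suppose a template has entries of both signs. Any two entries of opposite signs give a template $(\lambda,-1)$. Resolution gives $(\lambda^l,-1)$ for all $l\ge1$, so $\lambda=1$. Hence all entries have the same absolute value. If there were three or more, summing two of equal sign would give entries of opposite signs with ratio 2. So the template is a multiple of $(1,-1)$.

Suppose a template has $r$ entries of one sign. Summing all but the smallest in absolute value gives a ratio of at least $r-1$. So $r\le1+\max W$. Let $k\ge2$ be the largest number of nonzero entries in any template.

If none of the templates under examination is entirely negative, then $\mathcal L\sqsubseteq\mathsf{Pack}(W,k)$. If none is entirely positive, then $\mathcal L\sqsubseteq\mathsf{Cov}(W,k)$.

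Otherwise, take any positive one and any negative one. Their resolvents have both signs, and hence exactly two entries. So the two templates are positive multiples of $(1,\lambda)$ and $(-1,-\mu)$. Resolving in two ways gives $(\lambda,-\mu)$ and $(\lambda,-1/\mu)$, whence $\lambda=\mu=1$. Thus $\mathcal L\sqsubseteq\mathsf{Oct}$. This proves (c).

Up to scaling, there are $O(n^k)$ templates of length $n$, so (3.1) gives the upper bound in (b). For the lower bound, take a template $(a_1,\dots,a_k)$ of radius $\varepsilon$ without zero entries. Form $k$ disjoint blocks of $\lfloor n/k\rfloor$ features. Consider the points in which, for each $i$, one feature of block $i$ equals $\varepsilon\,\mathrm{sign}(a_i)$, and all other features are 0. Apply Lemma 4.3(3) to the $k$ nonzero features of such a point. The resulting condition excludes that point and contains all the others. So these $\lfloor n/k\rfloor^k$ points are independent. ∎

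Our main result follows.

**Theorem 4.7.** *Let $\mathcal L$ be a homogeneous language containing $v_1=1-v_2$. Then $\mathcal L$ is bounded iff, for some rescaling $\sigma$, the compact conditions of $\sigma(\mathcal L)$ are exactly those of $\mathsf{Oct}$.*

*Proof.* The "if" direction is (3.1). Conversely, Lemma 4.4(2) gives $\mathsf{Oct}\subseteq\sigma(\mathcal L)$. Both $(1,1)$ and $(-1,-1)$ are then templates, so the preceding proof gives $\sigma(\mathcal L)\sqsubseteq\mathsf{Oct}$. ∎

In $\mathsf{Oct}$, every class has a minimal reason with $O(n^2)$ literals, namely the tightest valid literal for each normal. By Proposition 3.4, it is up to rescaling the only language of this kind whose explanations have length bounded by any function of $n$.

### 4.2 The Case of Perceptrons and Decision Diagrams

We now fix the scale and consider extensions of $\mathsf{Oct}$.

**Theorem 4.8.**

1. *In $\mathsf{TVPI}$, minimal reasons for perceptrons and DDs exist and can be computed in polynomial time.*
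2. *Let $\mathcal L\supseteq\mathsf{Oct}$ contain a polytope outside $\mathsf{TVPI}$. For each $n\ge2$, there is a DD of size polynomial in $n$ with a class whose minimal reason, if it exists, is not a conjunction of fewer than $2^{n-1}$ linear inequalities.*

*Proof.* (1) The minimal reason for $S$ states that each pair of features lies in the closed convex hull of the corresponding projection of $S$. It suffices to compute these polygons.

For a perceptron, the closure of a nonempty class is the cube intersected with a halfspace. Its projection is obtained by giving the other features their most favorable values.

For a DD, the closure of $S$ is a union of boxes, one for each path to a sink of the class. Let $Z$ consist of $0$, $1$ and all interval endpoints. The polygon for features $i,j$ is spanned by the points $(z,z')\in Z^2$ in the projection of this closure. To test such a point, delete the edges testing feature $i$ whose closed interval misses $z$, do the same for $j$ and $z'$, and check reachability.

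(2) By Lemma 4.3, some template has at least three nonzero entries. So there is a template $(\alpha,\beta,-1)$ with $\alpha,\beta>0$, of radius $\varepsilon_0\le1$. Choose a positive rational $\varepsilon<\varepsilon_0(1+\alpha+\beta)^{-n}$ with $O(n)$ bits. Eliminating the $z_i$ from
$$z_1=x_1,\qquad \alpha z_i+\beta x_{i+1}\le z_{i+1}\quad(i<n),\qquad z_n\le0$$
gives a template of radius $\varepsilon$ with $n$ positive entries.

Group $2n$ features into $n$ pairs. Let $S$ consist of the points of $[0,\varepsilon]^{2n}$ in which some pair equals $(0,0)$. A DD with $O(n)$ nodes has this class. For $u\in\{0,1\}^n$, let $p_u$ have $i$-th pair $(\varepsilon,0)$ if $u_i=0$, and $(0,\varepsilon)$ otherwise. Lemma 4.3(3), applied to the nonzero features of $p_u$, gives a necessary reason for $S$ that excludes $p_u$.

If $u$ and $u'$ differ in at least two positions, the midpoint of $p_u$ and $p_{u'}$ has two pairs equal to $(\varepsilon/2,\varepsilon/2)$. Replacing these pairs by $(0,0)$ and $(\varepsilon,\varepsilon)$, in both orders, shows that the midpoint is an average of two points of $S$. So no linear inequality valid on $S$ excludes both $p_u$ and $p_{u'}$. The $2^{n-1}$ vectors $u$ of even weight therefore need distinct inequalities. ∎

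### 4.3 The Case of MLPs

A small network can select every second point of the independent set on a rich curve. This gives a lower bound that holds even when disjunctions are allowed.

**Lemma 4.9.** *If $\mathcal L$ is $r$-rich, then for each $m$ there is an $r$-feature MLP of size polynomial in $m$ with a class whose minimal reason, if it exists, is not a Boolean combination of fewer than $2^{m-1}$ linear inequalities.*

Call a set *semilinear* if it is a Boolean combination of linear inequalities with rational coefficients.

**Theorem 4.10.** *For every language $\mathcal L\supseteq\mathsf{Oct}$, at least one of the following holds:*

1. *there is a rational $q\ge1$ such that every compact semilinear condition of $\mathcal L$ belongs to $\mathsf{Log}(q)$;*
2. *the exponential lower bound of Lemma 4.9 holds for $\mathcal L$, with a fixed number of features.*

*In particular, if all MLPs have minimal reasons in $\mathcal L$ that are Boolean combinations of polynomially many rational linear inequalities, then all these reasons belong to a single $\mathsf{Log}(q)$.*

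*Proof.* Assume that $\mathcal L$ is not $r$-rich for any $r$. We prove (1). By Lemma 4.2 and (4.1), compact conditions are convex. A compact semilinear set is a finite union of rational polytopes, so a convex one is itself a rational polytope.

By Lemma 4.3(1), the set $\Lambda=\{\lambda\in\mathbb Q_{>0}:(\lambda,-1)\text{ is a template}\}$ is a multiplicative group.

Suppose $\Lambda$ contains $\lambda,\mu>1$ with $\log\lambda/\log\mu$ irrational. For some $\varepsilon\in(0,1]$, the relations $y=\lambda x$ and $y=x/\mu$, restricted to $|x|\le\varepsilon$, are conditions. Put $r_0=1$. Let $r_{i+1}=\lambda r_i$ if $r_i<\mu$, and $r_{i+1}=r_i/\mu$ otherwise. Then $\log r_i$ is the remainder of $i\log\lambda$ modulo $\log(\lambda\mu)$, so the $r_i$ form a dense subset of $[1,\lambda\mu]$.

Fix a rational $\kappa$ with $0<\kappa\le\varepsilon/(\lambda\mu)$. Composing the two relations shows that
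$$|x|\le\kappa\ \wedge\ y\le r_ix+c$$
is a condition for all $i$ and $c$. Choose rationals $1<\alpha<\beta<\lambda\mu$, and let
$$P(\tau)=\kappa\bigl(\tau,\ \beta\tau-(\beta-\alpha)\tau^2/2\bigr).$$
This is a strictly concave arc in $[0,1]^2$ with slopes in $[\alpha,\beta]$. Among finitely many points on it, each is the unique maximizer of $y-r_ix$ when $r_i$ is close enough to its tangent slope. So $\mathcal L$ is 2-rich, a contradiction.

Thus $\Lambda$ is a subgroup of rank at most one of the free abelian group $\mathbb Q_{>0}$. Hence $\Lambda=q^{\mathbb Z}$ for some rational $q\ge1$.

Suppose a rational template has at least three nonzero entries. We obtain a template $(\alpha,\beta,-1)$ with $\alpha,\beta>0$, and deletion shows $\alpha,\beta\in\Lambda$. Resolution lets us multiply either positive entry by any element of $\Lambda$. So $(1,\mu,-1)$ is a template for every $\mu\in\Lambda$, and summing gives $1+\mu\in\Lambda$. Then $2,3\in\Lambda$, which is impossible in a cyclic group.

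Every rational template therefore has at most two nonzero entries, and if it has two, their ratio lies in $\pm q^{\mathbb Z}$. Lemma 4.3(2) gives (1). ∎

### 4.4 Computing Minimal Global Necessary Reasons

The frontier in Theorem 4.10 is attained.

**Theorem 4.11.** *Fix a rational $q\ge1$. In $\mathsf{Log}(q)$, the classes of perceptrons, DDs and MLPs have minimal reasons of polynomial length. They can be computed in polynomial time for perceptrons and DDs, and in polynomial time with an NP oracle for MLPs. IsMinNecessary is in P for perceptrons and DDs, and is $\mathrm{D^P}$-complete for MLPs.*

*Proof.* *(Length.)* Fix the activation pattern of an MLP. The part of a class $S$ with this pattern is defined by a rational linear system of polynomial size, with at most one strict inequality. So the closure of $S$ is a finite union of polytopes. By Cramer's rule, the coordinates of their vertices have denominators at most $2^b$, where $b$ is a fixed polynomial in the input size. The same holds for the other two families.

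The empty class is immediate, so assume $S\ne\emptyset$. Let $h(a)=\sup_{x\in S}a\cdot x$. Let $l_0$ be the least integer with $t_0=q^{-l_0}<2^{-2b}$, or $l_0=0$ if $q=1$. Put
$$A=\{\pm e_i\}\cup\{\pm e_i\pm q^{-l}e_j:i\ne j,\ 0\le l\le l_0\}.$$
We claim that $\bigwedge_{a\in A}a\cdot v\le h(a)$ is the minimal reason.

Up to scaling, any other normal has the form $u+tw$ with $u=\pm e_i$, $w=\pm e_j$ and $0<t<t_0$. Distinct vertex coordinates differ by at least $2^{-2b}>t_0$. So a vertex maximizing $u+t_0w$ also maximizes $u$. The tightest literal with normal $u+tw$ is therefore a convex combination of the tightest literals for $u$ and $u+t_0w$. This proves the claim.

*(Computation.)* For perceptrons and DDs, $h(a)$ is read off the polygons of Theorem 4.8. Equivalence with a given $\phi$ is then checked by linear programming.

For MLPs, the questions "$S\neq\emptyset$", "$h(a)>c$" and "$h(a)\ge c$" are in NP. One guesses a pattern, checks that its part of $S$ is nonempty, and optimizes over its closure. Since $h(a)$ is a rational of polynomial length, binary search and rational reconstruction compute it.

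*(Membership.)* Whether $\phi$ is necessary is in co-NP. A necessary $\phi$ is minimal iff it is unsatisfiable, or $S\ne\emptyset$ and $h(a)\ge\sup_{x\in\phi}a\cdot x$ for all $a\in A$. The right-hand sides are linear programs, so this test is in NP.

*(Hardness.)* We adapt the reduction of [CMM25]. Given $\gamma$ and $\delta$ over disjoint variables, obtain $\gamma'$ from $\gamma$ by replacing each variable with the exclusive or of two fresh ones. Let $\Psi=(\gamma'\vee g)\wedge(\delta\vee d)$, with $g$ and $d$ fresh. Extend $\Psi$ to $[0,1]^n$ using min, max and $1-x$. An MLP can test
$$1-\Psi(x)+\sum_i\min(x_i,1-x_i)\le0,$$
and its positive class $S$ consists of the Boolean models of $\Psi$. Let $\phi$ state that $v\in[0,1]^n$ and $v_d=1$.

If $\delta$ is satisfiable, $\phi$ is not necessary. If both formulas are unsatisfiable, $v_g\ge1$ is necessary, so $\phi$ is not minimal.

Suppose $\gamma$ is satisfiable and $\delta$ is not. Then $\phi$ is necessary. Any Boolean values for two features that are consistent with $d=1$ extend to a point of $S$. Indeed, either we may set $g=1$, or at most one variable of $\gamma'$ is prescribed and $\gamma'$ can still be satisfied. So $\phi$ implies every two-variable inequality valid on $S$, and it is minimal. ∎

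## 5 Related Work

The closest work is [CMM25], from which we take the notion of minimality, the decision problem, and the formula used in our hardness proof. It builds on the counterexamples of Ignatiev, Narodytska and Marques-Silva [INM19]. Bassan, Amir and Katz [BAK24] and Bassan, Huang and Katz [BHK26] study global explanations that are sets of features. Amgoud and Cooper [AC26] characterize global necessary reasons by axioms on the explainer. These works fix the form of an explanation, whereas we derive it.

In abstract interpretation, a minimal reason is the best abstraction of a set in an abstract domain. Miné developed the octagon domain [Min06]. Simon, King and Howe developed the two-variable domain [SKH02], and Howe and King introduced logahedra with base 2 [HK09]. Miné [Min02] also gave sufficient conditions for building domains from constraints $v_i-v_j\in C$. Sharma, Nori and Aiken [SNA14] used VC dimension to measure particular domains. Computing best abstractions for a fixed list of normals is well understood [Mon10], and the NP bound that we use for ReLU networks is standard [SL21]. We know of no earlier theorem showing that these domains are the only possible ones.

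Over finite domains, Berman et al. [BIM+10] proved that independent sets in a language closed under conjunction and projection grow either polynomially or exponentially. They characterized the polynomial case by the existence of edge operations. Theorem 4.6 is an analogue over the reals, with an explicit list and a geometric proof. Bodirsky, Jonsson and von Oertzen [BJO12] related convexity of semialgebraic languages to the complexity of satisfiability. Our lower bounds concern length and need no complexity assumption.

Three of our arguments have known models. Obtaining a numerical scale from homogeneity through Hölder's theorem is a method of measurement theory [Nar81]. The midpoint argument in Theorem 4.8 is a hiding-set argument in the style of [KW15]. The network in Lemma 4.9 uses Telgarsky's sawtooth [Tel16] and Yarotsky's squaring formula [Yar17].

## 6 Summary and Outlook

Octagons, logahedra and two-variable inequalities are the frontiers for three bounds on the length of minimal global necessary reasons. The first of these results assumes only closure properties, the basic literals, and homogeneity.

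Our hypotheses mark the remaining questions. We did not treat strict inequalities, integer features, or languages without the order relation. The lower bounds in Sections 4.2 and 4.3 count linear inequalities and do not cover formulas with auxiliary variables. For decision diagrams, it remains to classify the nonconvex languages with short explanations.

## Appendix A: Detailed Proofs

### Proof of Lemma 4.2

Let $K=R^s\subset\mathbb R^r$ be nonconvex, and put
$$F(x)=\max_{y\in R}\min_i s_i(y_i-x_i).$$
Then $K=\{F\ge0\}$ and $F(x+ts)=F(x)-t$. Moreover, $F$ is 1-Lipschitz for the maximum norm.

Choose $p,p+e\in K$ such that $\psi(\tau)=F(p+\tau e)$ is negative somewhere in $(0,1)$. For small $\varepsilon>0$, the function $\psi(\tau)+\varepsilon\tau(1-\tau)$ has a negative minimum on $[0,1]$, attained at an interior point $\tau_0$. With $\beta=\varepsilon(2\tau_0-1)$, this gives
$$\psi(\tau_0+t)\ge\psi(\tau_0)+\beta t+\varepsilon t^2$$
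for small $|t|$. Put $z=p+\tau_0e+\psi(\tau_0)s$ and $e'=e+\beta s$. Then, for some $t_0>0$,
$$F(z)=0\qquad\text{and}\qquad F(z+te')\ge\varepsilon t^2\quad\text{for }|t|\le t_0.$$
Shrink $t_0$ so that $t_0\|e'\|\le1/4$ and $\varepsilon t_0^2\le1/4$.

Given $m$, let $N=2^m$, $\delta=t_0/N$ and $\eta=\varepsilon\delta^2/2$. Choose a rational vector $d$ with $O(m)$ bits and $\|d-\delta e'\|\le\eta/N$. The point $z'=z+\eta s$ is outside $K$. For $0<|j|\le N$, however,
$$F(z'+jd)\ge F(z+j\delta e')-2\eta\ge0.$$
In particular, $d\ne0$. Since $\|Nd\|\le1/2$, the curve $P(\tau)=(\tfrac12,\dots,\tfrac12)+\tau Nd$ stays in $[0,1]^r$. Translate $K$ by the vector carrying $z'$ to $P(j/N)$. This translate excludes $P(j/N)$ and contains every other $P(i/N)$. ∎

### Proof of Lemma 4.3

(1) Scaling and permuting are immediate. Deletion substitutes 0 for a variable, and summation identifies two variables. A sign change uses the condition $v_1=-v_2$. For resolution, take a common radius $\varepsilon$ and consider
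$$\exists z\in[-\varepsilon,\varepsilon]\quad a\cdot x+z\le0\ \wedge\ b\cdot y-z\le0.$$
On a sufficiently small box, this is equivalent to $a\cdot x+b\cdot y\le0$, since we may take $z=b\cdot y$.

(2) If $R$ is a polytope, then $\hat R$ is a full-dimensional polyhedron, and it is rational if $R$ is. Translating a relative interior point of a facet to the origin shows that the facet's normal $(a,b)$ is a template. By (4.1), $R$ is cut out by halfspaces with the normals $a+b$. These are templates by summation.

(3) Obtain $z'$ from $z$ by setting to 0 a coordinate at which $|a_i|$ is least. The condition
$$v-z'\in[-\varepsilon,\varepsilon]^n\ \wedge\ a\cdot v\le a\cdot z'$$
is as required, because $a\cdot z'=a\cdot z-\varepsilon\min_i|a_i|$. ∎

### Proof of Lemma 4.4

The comparisons form a group $H$ under composition.

**Step 1: all orbits of $H$ are dense.** In case (1) this is immediate. In case (2), conjugate $v\mapsto1-v$ by a symmetry that sends $1/2$ to $c$. For each real $c$, this gives a decreasing involution $\rho_c$ that fixes $c$ and whose graph is a condition. Since $\rho_c\rho_x\in H$, we have $\rho_c(x)\in Hx$ for all $c$ and $x$.

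Suppose the closure $C$ of some orbit misses a point $c$. The set $C$ is invariant under $H$, and hence under $\rho_c$. So it has points below $c$. Let $u$ be the largest of them. Then $Hu$ misses the interval $(u,c)$.

Symmetries normalize $H$, so they map orbits to orbits. By homogeneity, for every $x$ there is an integer $m\ge1$ with $Hx\cap(x,x+1/m)=\emptyset$. One value of $m$ works for uncountably many $x$.

An uncountable set of reals contains a strictly increasing convergent sequence. Otherwise each of its points would have a gap immediately to its left, and these gaps would be disjoint. So take $x_i\uparrow c'$, all with the same $m$. Then $\rho_{c'}(x_i)\downarrow c'$. For large $i$, this puts $\rho_{c'}(x_i)$ in $Hx_i\cap(x_i,x_i+1/m)$, a contradiction.

**Step 2: no $g\in H$ other than the identity has a fixed point.** Otherwise, some component of $\{x:g(x)\ne x\}$ has a finite endpoint $z$. Let $J$ be a nondegenerate compact interval in that component. Replacing $g$ by its inverse if necessary, the intervals $g^l(J)$ converge to $z$. Since $Hz$ is dense, elements of $H$ map $J$ into any given open interval.

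Take $t_1<\dots<t_N$ in $J$. Starting with $h_1=\mathrm{id}$, choose $h_{j+1}\in H$ with
$$h_{j+1}(J)\subset\bigl(h_j(t_j),\,h_j(t_{j+1})\bigr).$$
The intervals $h_j(J)$ are nested. For $i<j$, we therefore have
$$h_i(t_i)<h_j(t_i)\qquad\text{and}\qquad h_j(t_j)<h_i(t_{i+1})\le h_i(t_j).$$
So at $t_j$, the function $h_j$ is strictly below all the others. For small $\eta>0$, the conditions $v_2\le h_j(v_1)$ show that the points $(t_j,h_j(t_j)+\eta)$ are independent. As $N$ is arbitrary, this contradicts boundedness.

**Step 3: the scale.** By Step 2 and continuity, $H$ is totally ordered by pointwise comparison. This order is invariant under composition on both sides. If $g>\mathrm{id}$, then $g^l(0)\to\infty$, because $g$ has no fixed point. So Hölder's theorem gives an order-preserving embedding $\iota:H\to(\mathbb R,+)$.

The orbit $H0$ is dense, so $H$ is densely ordered and $\iota(H)$ is a dense subgroup of $\mathbb R$. The map $h(0)\mapsto\iota(h)$ is an increasing bijection between two dense sets, so it extends to a rescaling $\sigma$. The identity
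$$\sigma(h(x))=\sigma(x)+\iota(h)$$
holds for $x\in H0$, and hence everywhere. Replace $\mathcal L$ by $\sigma(\mathcal L)$. Its comparisons are now the translations by a dense subgroup $D\subseteq\mathbb R$.

In case (1), transitivity gives $D=\mathbb R$. Together with the order, this gives $\mathsf{Diff}\subseteq\mathcal L$.

In case (2), the new language still contains the graph of a decreasing involution $\rho_c$ fixing $c$, for every $c$. This involution normalizes $H$. So $\rho_c(x+t)=\rho_c(x)+\theta(t)$ for $t\in D$, where $\theta$ is additive and decreasing. Hence $\theta(t)=-\lambda t$ for some $\lambda>0$. By continuity, $\rho_c(c+t)=c-\lambda t$ for all real $t$, and $\lambda=1$ because $\rho_c$ is an involution. So every equation $v_1+v_2=2c$ is a condition. Composing these equations with each other and with the order gives all of $\mathsf{Oct}$. ∎

### Proof of Lemma 4.5

We describe a shadow $R^s$ in the coordinates $s_iv_i$, in which it is closed downward.

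**Step 1: the plane.** By Lemma 4.2, planar shadows are convex. So each has the form $\{(x,t):x\le\beta,\ t\le f(x)\}$ with $f$ concave.

Fix the signs $s$. Suppose shadows $K_1,\dots,K_N$, not necessarily distinct, have boundary functions with distinct derivatives $\lambda_j=f_j'(x_j)$ at interior points $x_j$. Let $p_j$ be the point of the parabola $t=-x^2$ with tangent slope $\lambda_j$. Choose $\eta>0$ such that each $p_i$ with $i\ne j$ lies more than $\eta$ below the tangent at $p_j$.

Translate $K_j$ so that $(x_j,f_j(x_j))$ moves to $\delta(p_j-(0,\eta))$. The translate excludes $\delta p_j$. By differentiability, it contains all other $\delta p_i$ when $\delta>0$ is small. Thus $N\le\mathrm{vc}_{\mathcal L}(2)$.

All these derivatives, over the four choices of signs, therefore lie in one finite set $\Sigma$. Each boundary function is thus concave and piecewise linear, with slopes in $\Sigma$, on the interior of its domain.

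**Step 2: local majorants.** Let $f$ be a function on an open box in $\mathbb R^d$. Suppose that along every axis-parallel line it is concave and piecewise linear with slopes in $\Sigma$. Then $f$ is Lipschitz. We claim that for each point $p$ there is $a\in\Sigma^d$ with
$$f(x)\le f(p)+a\cdot(x-p)\quad\text{for all }x\text{ near }p. \tag{A.1}$$

We use induction on $d$, the case $d=0$ being trivial. Write $p=(p_1,p')$. For some $\delta>0$, the function $f(\cdot,p')$ is affine on $[p_1,p_1+3\delta]$, with slope $\lambda\in\Sigma$. Put $u=p_1+2\delta$.

As $y\to p'$, the difference quotients of $f(\cdot,y)$ on $[u-\delta,u]$ and $[u,u+\delta]$ tend to $\lambda$. The one-sided derivatives at $u$ lie between these quotients and belong to the finite set $\Sigma$. So both equal $\lambda$ when $y$ is near $p'$. Concavity in the first coordinate gives
$$f(x_1,y)\le f(u,y)+\lambda(x_1-u).$$
By induction, $f(u,y)\le f(u,p')+a'\cdot(y-p')$ near $p'$, for some $a'\in\Sigma^{d-1}$. Since $f(u,p')=f(p)+\lambda(u-p_1)$, inequality (A.1) follows with $a=(\lambda,a')$.

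**Step 3: all dimensions.** We show by induction on $n$ that every shadow $K\subset\mathbb R^n$ is a polyhedron. For $n=1$ it is a half-line. For $n\ge2$, write
$$K=\{(x,t):x\in K',\ t\le f(x)\}.$$
The projection $K'$ is a shadow, and hence a polyhedron. Let $U$ be its interior.

Fixing all coordinates except $x_i$ and $t$ gives either the empty set or a planar shadow. Indeed, it amounts to intersecting $R$ with bounds and projecting. By Steps 1 and 2, $f$ is continuous on $U$ and satisfies (A.1) at every point of $U$.

It follows that $f$ is concave on $U$. Otherwise, on some segment, $f$ minus its chord would have a negative minimum. Consider the first point at which this minimum is attained. There, the local majorant minus the chord is affine and has a local minimum, so it is constant. The minimum is then also attained at earlier points, a contradiction.

By concavity, each majorant in (A.1) is valid on all of $U$. Two such majorants with the same gradient coincide, since both touch $f$. So on $U$, the function $f$ equals a minimum $g$ of at most $|\Sigma|^{n-1}$ affine functions.

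Finally, let $x\in K'$. The points $x_\varepsilon=x-\varepsilon(1,\dots,1)$, for $\varepsilon>0$, lie in $U$. Since $f$ is nonincreasing and $K$ is closed,
$$f(x)=\lim_{\varepsilon\downarrow0}f(x_\varepsilon)=g(x).$$
So $K$ is a polyhedron. ∎

### Proof of Lemma 4.9

Take a curve $P$ for which the points $P(j/2^{m+1})$ are independent, and let
$$S=\{P(j/2^m):0\le j\le2^m\}.$$

We first build an MLP with class $S$. Let $g(\tau)=\max(0,\min(2\tau,2-2\tau))$, and write $g^i$ for its $i$-th iterate. On $[0,1]$, the function $g^{m+1}$ vanishes exactly at the multiples of $2^{-m}$. At those points,
$$Q(\tau)=\tau-\sum_{i=1}^m4^{-i}g^i(\tau)$$
equals $\tau^2$ [Yar17]. Let $\tilde P$ be $P$ with $\tau^2$ replaced by $Q(\tau)$.

From an input $x$, compute $\tau$ by inverting a coordinate of $P$ that has degree one. Then compute
$$E(x)=\max(0,-\tau)+\max(0,\tau-1)+g^{m+1}(\tau)+\sum_{i=1}^r|x_i-\tilde P_i(\tau)|.$$
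This function is nonnegative and vanishes exactly on $S$. It uses $O(m)$ gates with coefficients of $O(m)$ bits. So the test $-E(x)\ge0$ is an MLP of polynomial size with positive class $S$.

By independence, the minimal reason for $S$ contains $P(j/2^{m+1})$ for even $j$ and excludes it for odd $j$. Along $P$, its truth value therefore changes within each of the $2^m$ disjoint intervals
$$\bigl[2j/2^{m+1},\,(2j+1)/2^{m+1}\bigr],\qquad0\le j<2^m.$$
Each linear inequality restricts along $P$ to a sign test on a polynomial of degree at most two. Every one of these intervals must contain a root of such a polynomial that is not identically zero. So at least $2^{m-1}$ inequalities are needed. ∎

## References

[AC26] L. Amgoud, M. Cooper. Axiomatic foundations of counterfactual explanations. arXiv:2602.04028, 2026.

[BAK24] S. Bassan, G. Amir, G. Katz. Local vs. global interpretability: A computational complexity perspective. *ICML*, 2024.

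[BHK26] S. Bassan, X. Huang, G. Katz. Unifying formal explanations: A complexity-theoretic perspective. arXiv:2602.18160, 2026.

[BIM+10] J. Berman, P. Idziak, P. Marković, R. McKenzie, M. Valeriote, R. Willard. Varieties with few subalgebras of powers. *Trans. AMS* 362, 2010.

[BJO12] M. Bodirsky, P. Jonsson, T. von Oertzen. Essential convexity and complexity of semi-algebraic constraints. *LMCS* 8, 2012.

[CMM25] M. Calautti, E. Malizia, C. Molinaro. On the complexity of global necessary reasons to explain classification. arXiv:2501.06766, 2025.

[HK09] J. M. Howe, A. King. Logahedra: A new weakly relational domain. *ATVA*, 2009.

[Höl01] O. Hölder. Die Axiome der Quantität und die Lehre vom Mass. *Ber. Verh. Sächs. Ges. Wiss. Leipzig* 53, 1901.

[INM19] A. Ignatiev, N. Narodytska, J. Marques-Silva. On relating explanations and adversarial examples. *NeurIPS*, 2019.

[KW15] V. Kaibel, S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Math. Program.* 154, 2015.

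[Las92] M. C. Laskowski. Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.* 45, 1992.

[Min02] A. Miné. A few graph-based relational numerical abstract domains. *SAS*, 2002.

[Min06] A. Miné. The octagon abstract domain. *Higher-Order Symb. Comput.* 19, 2006.

[Mon10] D. Monniaux. Automatic modular abstractions for template numerical constraints. *LMCS* 6, 2010.

[Nar81] L. Narens. On the scales of measurement. *J. Math. Psych.* 24, 1981.

[SKH02] A. Simon, A. King, J. M. Howe. Two variables per linear inequality as an abstract domain. *LOPSTR*, 2002.

[SL21] M. Sälzer, M. Lange. Reachability is NP-complete even for the simplest neural networks. *Reachability Problems*, 2021.

[SNA14] R. Sharma, A. V. Nori, A. Aiken. Bias-variance tradeoffs in program analysis. *POPL*, 2014.

[Tel16] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[Wil96] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS* 9, 1996.

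[Yar17] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.
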